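# Disjoint Bases in a Polymatroid from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a polymatroid on $n$ elements, given by a value oracle, and let $r$ be its value on the ground set. Călinescu, Chekuri and Vondrák defined an upper bound $k^*$ on the number of disjoint bases of $f$. Their theorem states that a randomized polynomial time algorithm finds $\lfloor(1-o(1))k^*/\ln r\rfloor$ disjoint bases, and that a deterministic algorithm finds $\lfloor(1-\epsilon)k^*/\ln r\rfloor$ for fixed $\epsilon>0$ and large $r$. We derive both claims from one elementary inequality about a potential function adapted from Buchbinder and Feldman. Minwise independent permutations are not needed.

Our deterministic algorithm takes time $n^{O(1)}r^{O(1/\epsilon)}$. The original derandomization suggests a time bound polynomial in $n$, but it contains an error, and we show that no such bound is possible. There are instances with $r=2^{\Theta(n)}$, and with $k^*/\ln r$ above any given constant, on which deterministic algorithms need $r^{\Omega(1)}$ oracle calls to find two disjoint bases.

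## 1 Introduction

Let $f:2^N\to\mathcal{Z}^+$ be a polymatroid, that is, a monotone, submodular, integer-valued function with $f(\emptyset)=0$. Write $n=|N|$, $r=f(N)$ and $f_A(S)=f(A\cup S)-f(A)$. A *base* is any set of value $r$, and $m^*$ is the largest number of pairwise disjoint bases. By submodularity, every base $S$ satisfies $\sum_{e\in S}f_A(e)\ge f_A(N)$ for every $A$. Hence $m^*$ is at most

$$k^*=\max\Big\{k\in\mathcal{Z}^+:\ \sum_{e\in N}f_A(e)\ge k f_A(N)\ \text{ for all } A\subseteq N\Big\}.$$

For matroids the two numbers coincide [6]. For coverage functions they can differ by a factor of $(1-o(1))\ln r$ [7], where $o(1)$ always refers to $r\to\infty$. Călinescu, Chekuri and Vondrák [4] showed that this is the worst case. We give a short proof of their main theorem, adding an explicit time bound to its last claim.

**Theorem 1.1** *Every polymatroid with $r\ge3$ has $m^*\ge\lfloor(1-o(1))k^*/\ln r\rfloor$. Given a value oracle, a randomized polynomial time algorithm finds this many disjoint bases with probability at least $1-2^{-n}$. For each fixed $\epsilon\in(0,1)$ and all $r$ sufficiently large in terms of $\epsilon$, a deterministic algorithm finds $\lfloor(1-\epsilon)k^*/\ln r\rfloor$ disjoint bases in time $n^{O(1)}r^{O(1/\epsilon)}$.*

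The floors and the assumption that $r$ is large are also present in [4], in a footnote and in the proof respectively. The two applications in [4] are to domatic partitions and to connected spanning subhypergraphs. In both, $r$ is at most the number of vertices, so our deterministic algorithm is polynomial in the input size.

The proof in [4] has two stages. It first cuts a random permutation into blocks and follows each block element by element. It then repeats the analysis for a small, approximately minwise independent family of permutations, whose construction is imported from [9].

Our proof, in Section 2, has one lemma and imports nothing. We put the elements into an array of boxes and bound the average change of a potential when one element is moved. For a random placement this change has mean zero, which gives the first two claims. For a placement with too few bases it is negative, which gives the third by local search. The first stage of [4] is itself short; the saving is that a computation of about the same length now proves the whole theorem.

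The theorem in [4] states no running time for the deterministic algorithm, but the algorithm described there makes $n^{O(1)}$ oracle calls. We do not obtain that bound. The analysis of that algorithm is incorrect, and the following theorem shows that some power of $r$ is unavoidable.

**Theorem 1.2** *For every constant $C>0$ and infinitely many $n$, there is a family of polymatroids on $n$ elements, with a common value $r=2^{\Theta(n)}$ and with $k^*\ge C\ln r$, such that any deterministic algorithm that finds two disjoint bases in every member makes $r^{\Omega(1)}$ value oracle calls on some member. The implied constants depend on $C$.*

Section 3 explains the error and proves Theorem 1.2. It is not needed for Theorem 1.1.

Our potential and its telescoping analysis come from the local search of Buchbinder and Feldman [3] for submodular maximization under a matroid constraint, which builds on Filmus and Ward [8]. We use their weights with $1+1/\ell$ replaced by a free parameter $1+\delta$, and we compare with a random move rather than with an optimal solution. The mean-zero step is the basic identity of the generator approach to Stein's method [1]. The resulting randomized algorithm is the random coloring of Feige et al. [7], which [4] mentions as an alternative to random permutations.

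Among later works, Chandrasekaran, Chekuri and Zhu [5, Lemma 2] prove a random sampling version of the bound with a weaker constant. Bérczi et al. [2] obtain the incomparable bound $\lfloor k^*/\max_e f(\{e\})\rfloor$ from matroid union.

## 2 Proof of Theorem 1.1

Call $d(S)=r-f(S)$ the *deficiency* of $S$. It is $0$ for a base and at least $1$ otherwise. For all $B\subseteq S\subseteq N$,

$$\sum_{e\notin S}\big(d(S)-d(S+e)\big)\ \ge\ k^*d(S),\tag{1}$$

$$\sum_{e\in B}\big(d(S-e)-d(S)\big)\ \le\ d(S\setminus B)-d(S).\tag{2}$$

Inequality (1) is the definition of $k^*$. Inequality (2) follows from submodularity by deleting the elements of $B$ one at a time.

Given $\delta\in(0,1)$, let $\ell$ be the least integer with $(1+\delta)^\ell\ge 2r/\delta$, and let $k=\lfloor k^*/(\delta\ell)\rfloor$. Since $\delta/(1+\delta)\le\ln(1+\delta)\le\delta$,

$$1\le\delta\ell\le\delta+(1+\delta)\ln(2r/\delta).\tag{3}$$

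In particular $k\le k^*\le n$. We will find $\lfloor(1-\delta)k^*/(\delta\ell)\rfloor$ disjoint bases, so we may assume $k\ge1$.

A *placement* puts each element of $N$ into one box of an array with $k$ rows and $\ell$ columns. For a row $i$ and a set $J$ of columns, let $S_{i,J}$ be the set of elements in the boxes $(i,j)$ with $j\in J$. Let $D_t$ be the average of $d(S_{i,J})$ over all $i$ and all $J$ of size $t$. Thus $D_0=r$, and $D_\ell$ is the average deficiency of a full row.

Call a placement *good* if $D_\ell\le\delta$. In a good placement at most $\delta k$ rows fail to be bases. The number of bases is then an integer that is at least $(1-\delta)k>(1-\delta)k^*/(\delta\ell)-1$. So it suffices to find a good placement.

For a real function $\Psi$ on placements, define

$$L\Psi=\sum_{e\in N}E\big[\text{change in }\Psi\text{ when }e\text{ alone is moved to a uniformly random box}\big],$$

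where the random box may be the current one. The operator $L$ is linear. Our potential is

$$\Phi=\sum_{t=1}^{\ell}\frac{(1+\delta)^{t-1}}{t}\,D_t .$$

**Lemma 2.1** *Every placement satisfies $L\Phi\le r\,(1-2D_\ell/\delta)$.*

*Proof.* Fix $i$ and $J$ with $|J|=t$, and write $S=S_{i,J}$. A moved element lands in these $t$ boxes with probability $p=t/(k\ell)$. Therefore

$$L\,d(S_{i,J})=(1-p)\sum_{e\in S}\big(d(S-e)-d(S)\big)-p\sum_{e\notin S}\big(d(S)-d(S+e)\big).$$

In the first term, drop the factor $1-p$ and apply (2) to each of the $t$ boxes. In the second, use (1) and $pk^*\ge t\delta$. This gives

$$L\,d(S_{i,J})\le\sum_{j\in J}\big(d(S_{i,J-j})-(1+\delta)\,d(S_{i,J})\big).$$

Averaging over $i$ and $J$, we get $LD_t\le t\,(D_{t-1}-(1+\delta)D_t)$. Hence

$$L\Phi\le\sum_{t=1}^{\ell}\Big((1+\delta)^{t-1}D_{t-1}-(1+\delta)^tD_t\Big)=r-(1+\delta)^\ell D_\ell\le r-\frac{2r}{\delta}D_\ell.\qquad\square$$

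**A Randomized Algorithm:** A uniformly random placement stays uniform when one element is moved to a random box, so $E[L\Phi]=0$. The lemma gives $E[D_\ell]\le\delta/2$, and by Markov's inequality the placement is good with probability at least $1/2$. Take $\delta=1/\ln r$. By (3), a good placement then has at least $\lfloor(1-o(1))k^*/\ln r\rfloor$ bases.

Goodness depends only on the row of each element, so the algorithm simply colors $N$ at random with $k$ colors. Since $k$ is unknown, it tries each of the values $1,\dots,n$ independently $n$ times and keeps the coloring with the most bases. It makes $O(n^3)$ oracle calls and fails with probability at most $2^{-n}$.

**A Deterministic Algorithm:** Take $\delta=1/\lceil4/\epsilon\rceil$. By (3), for large $r$ a good placement has at least $\lfloor(1-\epsilon)k^*/\ln r\rfloor$ bases. Start from any placement. As long as moving a single element lowers $\Phi$ by at least $r/n$, make such a move. When this stops we have $L\Phi>-r$, so the lemma gives $D_\ell<\delta$ and the placement is good.

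Since $0\le\Phi\le r(1+\delta)^\ell/\delta\le4r^2/\delta^2$, there are at most $4nr/\delta^2$ moves. Each is found among $nk\ell$ candidates, and $\Phi$ is computed exactly from $k2^\ell$ oracle values, where $2^\ell=r^{O(1/\epsilon)}$. These bounds hold for any number of rows. We therefore run the search for each $k=1,\dots,n$ and keep the best result, in total time $n^{O(1)}r^{O(1/\epsilon)}$. Theorem 1.1 follows. $\square$

## 3 Hardness of Derandomization

### 3.1 Fixed Families of Permutations

The deterministic algorithm of [4] fixes a family $\mathcal F$ of $n^{O(1)}$ permutations, depending only on $n$ and $\epsilon$, and cuts each member into consecutive blocks. Inequality (3) of that paper assumes that the next element of a block is almost uniform *conditioned on the earlier ones*. Approximate minwise independence does not imply this.

In fact no family of polynomial size works, even when $r$ is polynomial in $n$. Let $\mathcal I$ consist of all nonempty sets of at most $n/2$ elements that are consecutive in some member of $\mathcal F$, and put

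$$f(S)=|\{I\in\mathcal I: S\not\subseteq I\}|.$$

This is a coverage function in which $I$ is covered by every element outside $I$. Thus $k^*\ge n/2$ and $n\le r\le n^2|\mathcal F|$, so $k^*/\ln r=\Omega(n/\ln n)$. Yet no member of $\mathcal I$ is a base, so cutting a member of $\mathcal F$ into blocks yields at most one base.

### 3.2 Proof of Theorem 1.2

We use an adversary that builds $f$ from the list of queries. The idea comes from a classical intersecting family, formed by the sets that contain one member of a list and meet all the earlier members (compare the crumbling walls of [10]).

Fix an integer $c\ge2$, let $s$ be a large integer, and set

$$m=cs,\qquad n=c^2s,\qquad q=\lfloor\exp(s/c^2)\rfloor,\qquad M=(8c^2)^s .$$

Call a set *large* if it has at least $m$ elements, and *small* otherwise. For a list $Q_1,Q_2,\dots$ of at most $q$ large sets, define

$$
\begin{aligned}
g_j(A)&=\max\{0,\ 2^{\,s-|A\cap Q_j|}-1\},\\
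h_j(A)&=\big|\{X\subseteq N\setminus A:\ |X|\le s\text{ and }X\text{ meets each of }Q_1,\dots,Q_{j-1}\}\big|,\\
u(A)&=\sum_j g_j(A)\,h_j(A).
\end{aligned}
$$

We have $q\le(4/3)^s$, $g_j\le2^s$ and $h_j\le(3n/s)^s$, so $0\le u\le M$. For $0\le a\le m$ let $\varphi(a)=2M\binom{m+s-1-a}{s}$. Define

$$d(A)=\begin{cases}\varphi(|A|)&\text{if $A$ is small,}\\ u(A)&\text{if $A$ is large,}\end{cases}\qquad\qquad f(A)=\varphi(0)-d(A).$$

Our family consists of these functions $f$, one for each list. Since $u(N)=0$, they all have $r=\varphi(0)$. From $\binom{m+s-1}{s}\le(3(c+1))^s$ we get

$$s\le\ln r\le3s\ln(5c).\tag{4}$$

**Lemma 3.1** *Each such $f$ is a polymatroid with $k^*\ge\lfloor(c-1)s/2\rfloor$.*

*Proof.* The function $g_j$ is a convex nonincreasing function of $|A\cap Q_j|$, and $h_j$ is a sum of indicators of the form $[A\cap X=\emptyset]$. So both are nonnegative, integer-valued, nonincreasing and supermodular. Omitting the index $j$, for $e\notin A$ we have

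$$(gh)(A)-(gh)(A+e)=\big(g(A)-g(A+e)\big)h(A)+g(A+e)\big(h(A)-h(A+e)\big).$$

All four factors on the right are nonnegative and nonincreasing in $A$. Hence $u$ is nonincreasing and supermodular.

The function $\varphi$ is decreasing and convex, with $\varphi(m-1)=2M$ and $\varphi(m)=0$. As $u\le M$, it follows that $d$ is nonincreasing. For supermodularity of $d$ we need

$$d(A)+d(A+e+e')\ge d(A+e)+d(A+e')$$

for distinct $e,e'\notin A$. If $|A|\ge m$, this is supermodularity of $u$. If $|A|=m-1$, it holds because $d(A)=2M$ and $0\le u\le M$. If $|A|\le m-2$, it follows from the convexity of $\varphi$ and $u\ge\varphi(m)$. So $f$ is a polymatroid.

To bound $k^*$, we show that $\sum_{e\notin A}(d(A)-d(A+e))\ge\frac{(c-1)s}{2}\,d(A)$.

Suppose $A$ is large. If $g_j(A)>0$, then $Q_j\setminus A$ has more than $m-s=(c-1)s$ elements, and adding any one of them at least halves $g_jh_j$. Summing over $j$ gives the inequality.

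Suppose $A$ is small. Adding any new element lowers $d$ by at least $d(A)/(c+1)$. For $|A|=m-1$ this holds because $u\le M$. For $a=|A|<m-1$ it holds because $\varphi(a+1)/\varphi(a)=1-s/(m+s-1-a)$. There are more than $n-m=c(c-1)s$ new elements, and $c/(c+1)\ge1/2$. $\square$

**Lemma 3.2** *No two disjoint members of the list are both bases.*

*Proof.* Let $A$ and $B$ be disjoint members. Take the least $j$ such that $|Q_j\setminus A|<s$ or $|Q_j\setminus B|<s$; it exists because $A$ is in the list. By symmetry, assume $|Q_j\setminus A|<s$. Then $|Q_j\cap B|<s$, so $g_j(B)>0$.

For each $i<j$ we have $|Q_i\setminus B|\ge s$. Thus $s$ independent uniform elements of $N$ all miss $Q_i\setminus B$ with probability at most $(1-s/n)^s\le1/q$. There are fewer than $q$ such indices, so some outcome meets every $Q_i\setminus B$. Its elements outside $B$ form a set counted by $h_j(B)$. Since $B$ is large, $d(B)\ge g_j(B)h_j(B)>0$. $\square$

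Now run a deterministic algorithm, starting with the empty list. Whenever it queries a large set, first append that set to the list. Answer each query using the function of the current list. Extending the list never changes an earlier answer: the values of small sets do not depend on the list, and $h_j(Q_i)=0$ for $i<j$.

Suppose the algorithm stops after at most $q-2$ calls and outputs disjoint sets $A$ and $B$. Append whichever of them are large. The resulting $f$ belongs to the family and agrees with every answer given, so the algorithm outputs $A$ and $B$ on input $f$. Small sets are not bases, so by Lemma 3.2 this output is wrong.

A correct algorithm therefore makes at least $q-1$ calls on some member of the family. By (4), $r=2^{\Theta(n)}$ and $q-1=r^{\Omega(1)}$. By (4) and Lemma 3.1, $k^*/\ln r=\Omega(c/\ln c)$, which exceeds $C$ when $c$ is large enough. This proves Theorem 1.2. $\square$

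## 4 Conclusions

For fixed $\epsilon$ and large $r$, the deterministic guarantee of [4] can be met in time polynomial in $n$ and $r$, but not with a number of oracle calls polynomial in $n$ and $\log r$. We do not know whether the exponent of $r$ must grow as $\epsilon\to0$. The question in [4] of whether $\ln r$ can be replaced by $O(\ln\max_e f(\{e\}))$ is not addressed by our argument; see [2] for progress on it.
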